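# Near-Optimal Evaluation Budgets for Black-Box Optimization with an Uphill Gradient Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit Gradient Learning minimizes a black-box function by training a model of its gradient field. We study how many exact evaluations are needed when the model only has to point uphill. Let $f$ be a bounded, possibly discontinuous, Borel function defined near a convex body in $\mathbb R^n$. Let $\mathcal G$ be a known finite class of continuous vector fields that do not point inward at the boundary. Suppose one unknown member points uphill, with angular margin $\rho$, at every point that is not $\varepsilon$-optimal. We prove that

$$O\big(\min\{\rho^{-2},\,n\log^2 n\}\,\log|\mathcal G|\big)$$

evaluations find an $\varepsilon$-optimal point with constant probability. For large $n$, $1/\rho$ and $|\mathcal G|$, and small $\varepsilon$, this is worst-case optimal up to logarithmic factors, even for convex $f$. With true subgradients of a Lipschitz objective, the corresponding budget is $\min\{\rho^{-1},n\}\log|\mathcal G|$. We also give smooth objectives that share one linear uphill field, although any class of potentials with uphill gradients needs exponentially many bits. Our bounds count queries, not running time.

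## 1. Introduction

Tuning a controller, calibrating a simulator and searching the latent space of a generator all involve a cost that can be evaluated but not differentiated. Black-Box Optimization (BBO) tries to minimize such a cost within a small budget of evaluations. Explicit Gradient Learning (EGL) (Sinay et al., 2020) does so by fitting a vector field to differences of observed values and descending along it.

The theory and the experiments of EGL are far apart. The analysis needs a smooth convex objective, an accurate model, and $n+1$ samples around each candidate. The experiments succeed on discontinuous non-convex objectives, and with 64 samples per step in 784 dimensions. This leaves open how good the model must be, what budget it then achieves, and why one should model the field instead of the function.

**Related Work.** Regression on pairwise differences goes back to Mukherjee and Zhou (2006). Surrogate directions guide random search in Maheswaranathan et al. (2019), Sener and Koltun (2020) and Ryabchenko et al. (2026). Weak dependence on $n$ is known under sparsity (Wang et al., 2018) and spectral decay (Yue et al., 2023).

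The closest result is that of Dong, Yang and Ma (2021). They assume that the objective itself belongs to a known class and has a Lipschitz Hessian. They learn random projections of its derivatives online and reach an approximate second-order stationary point with $\tilde O(R\varepsilon^{-8})$ evaluations, where $R$ measures the class.

Global guarantees with logarithmic dependence on accuracy are known when the uphill field is $x-x^*$. Convex functions take $\tilde O(n^2)$ evaluations (Protasov, 1996), which is optimal for deterministic methods (Kerger, 2026). Measurable star-convex functions take polynomially many (Lee and Valiant, 2016), without the angular margin that we require.

**Our contribution.** We assume only that some field in a class $\mathcal G$ of admissible fields points uphill with margin $\rho$ outside the target set (Section 3). The objective need not belong to any small class, and the field may be nearly orthogonal to its gradient. Up to logarithmic factors, and in the parameter range of Theorem 5, the worst-case budgets are:

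| Margin | Exact values | Subgradients (Lipschitz $f$) |
|---|---|---|
| $\rho\ge n^{-1/2}$ | $\rho^{-2}\log\lvert\mathcal G\rvert$ | $\rho^{-1}\log\lvert\mathcal G\rvert$ |
| $n^{-1}\le\rho\le n^{-1/2}$ | $n\log\lvert\mathcal G\rvert$ | $\rho^{-1}\log\lvert\mathcal G\rvert$ |
| $\rho\le n^{-1}$ | $n\log\lvert\mathcal G\rvert$ | $n\log\lvert\mathcal G\rvert$ |

A constant margin thus removes both the dimension and the accuracy from the budget. With an arbitrarily small margin, each bit of the model still costs only $\tilde O(n)$ evaluations. The two columns differ by at most $\sqrt n$, whereas finite differences lose a factor $n$.

Several tools are borrowed. Playing a fixed point of a weighted mixture comes from $\Phi$-regret minimization (Stoltz and Lugosi, 2007; Gordon et al., 2008); see Zhang et al. (2025) for vector fields with first-order feedback. The margin argument follows Winnow (Littlestone, 1988). Our rescaling is a regularized form of those of Tyler (1987) and Forster (2002), used for point location by Hopkins et al. (2020). We also use a debiased square-root lasso (Belloni et al., 2011; Zhang and Zhang, 2014), multiscale differentiation (Dorronsoro, 1985), and nested hard instances (Nemirovski and Yudin, 1983).

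Sections 2 and 3 give the setting and the reason for modeling fields. Section 4 presents the algorithms and Section 5 the lower bounds. The Appendix contains the proofs.

## 2. Background

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a convex body. The objective $f$ is a Borel function from the unit neighborhood of $\Omega$ to $[0,1]$, and a query returns its exact value. We want to reach a Borel *target set* $S\subseteq\Omega$. The main example is

$$S=\{x\in\Omega: f(x)\le \inf_\Omega f+\varepsilon\}.$$

For this target it suffices that some candidate lands in $S$, since we can return the best one.

A field $g:\Omega\to\mathbb R^n$ is *admissible* if it is continuous, $\|g\|\le1$, and $\langle g(x),\nu\rangle\ge0$ for every outer normal $\nu$ at every boundary point $x$. Any continuous network with $\|g\|\le 1$ becomes admissible when replaced by $x-\Pi_\Omega(x-g(x))$, where $\Pi_\Omega$ is the Euclidean projection.

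A *model class* $\mathcal G$ is a finite set of at least two admissible fields. For a distribution $p$ on $\mathcal G$, we write $\mathbb E_p$ for the average over $g\sim p$ and put $g_p=\mathbb E_p\,g$.

EGL fits a field with the loss $|\langle g(x),u\rangle-f(x+u)+f(x)|^2$. The minimizer of this loss, averaged over small $u$, is called the *mean-gradient*. The indirect alternative fits a potential $\varphi$ and uses $\nabla\varphi$.

## 3. Motivation

### 3.1 Uphill Models

Descent needs a direction in which the objective changes monotonically. This can be defined without derivatives.

**Definition 1 (uphill vector).** Let $\rho,\beta\in(0,1)$. A vector $v$ with $\|v\|\le1$ is *$(\rho,\beta)$-uphill at $x$* if

$$f(y+tw)\ge f(y)+\beta t$$

whenever $t>0$, $\|w-v\|\le\rho$, and both $y$ and $y+tw$ lie in the ball $B(x,\beta)$. A field $g$ is *$(\rho,\beta)$-uphill outside $S$* if $g(x)$ is $(\rho,\beta)$-uphill at every $x\in\Omega\setminus S$.

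The algorithms know $\rho$ and $\beta$. The parameter $\beta$ affects their sampling radii but not their budgets.

If $\nabla f$ is $\kappa$-Lipschitz, a sufficient condition is

$$\langle v,\nabla f(x)\rangle\ge\rho\|\nabla f(x)\|+(1+2\kappa)\beta .$$

For a unit vector, $\rho$ is therefore essentially the cosine of its angle with the gradient. The definition allows jumps, kinks and curved ravines. It excludes plateaus and interior local minima outside $S$. For a smooth multimodal objective one can take $S=\{\|\nabla f\|\le\varepsilon\}$.

### 3.2 An Illustrative Example

Our budgets are proportional to $\log|\mathcal G|$, so it matters how concisely an uphill field can be described. Restricting the model to gradients can be very expensive. Identify $\mathbb R^n$ with $\mathbb C^{n/2}$.

**Proposition 1 (fields versus potentials).** For every even $n$ there is a family $\mathcal F$ of smooth functions on $\mathbb R^n$, with Hessians bounded by an absolute constant, such that:

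1. The field $g(x)=(1+i)x$ satisfies $\langle g,\nabla f\rangle\ge c\|g\|\|\nabla f\|>0$ for all $f\in\mathcal F$ and $x\ne0$, where $c$ is an absolute constant.
2. Let $\Phi$ be a set of $C^1$ functions. If every $f\in\mathcal F$ has some $\varphi\in\Phi$ with $\langle\nabla\varphi,\nabla f\rangle>0$ on the unit sphere, then $\ln|\Phi|\ge(4/3)^{n/2-1}\ln(3/2)$.

The reason is that a potential has a maximum on every circle, while a field can keep turning. The proposition separates the two approaches in model size. It is not a query lower bound for indirect methods.

## 4. Design & Analysis

We keep weights $p$ on $\mathcal G$ and place the candidate where the weighted models cancel. There, unless the candidate is in $S$, the uphill model has a positive directional derivative while the average model has none. A few samples can reward it for the difference. Lemma 1 shows that the required candidates exist.

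### 4.1 A Dimension-Free Budget

The first algorithm applies the EGL loss to the sign of one difference.

> **Algorithm 1.** Start with uniform $p$. Set $\eta=\rho/4$, $R=10\sqrt n/\rho$ and $\sigma=\beta/R$. Repeat:
>
> **Candidate:** choose $x\in\Omega$ with $g_p(x)=0$.
>
> **Explore:** draw $u\sim N(0,I)$. If $\|u\|\le R$, set $b=\operatorname{sign}(f(x+\sigma u)-f(x-\sigma u))$. Otherwise set $b=0$.
>
> **Learn:** if $b\ne0$, multiply each $p(g)$ by $\exp\big(-\tfrac12(\eta\langle g(x),u\rangle-b)^2\big)$ and normalize.

**Theorem 1.** Suppose some field in the convex hull of $\mathcal G$ is $(\rho,\beta)$-uphill outside $S$. Then the expected number of iterations of Algorithm 1 before its first candidate in $S$ is at most $16\rho^{-2}\ln|\mathcal G|$.

The algorithm uses only comparisons, and no single member of $\mathcal G$ has to be uphill.

### 4.2 An Arbitrarily Small Margin

In a narrow ravine $\rho$ can be exponentially small. We then choose the candidate together with coordinates in which the models are well spread. Even so, a full gradient may refute only about a $1/n$ fraction of the weight, so measuring it would cost $n^2$ evaluations per bit.

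The main observation is that a gradient which refutes little weight is approximately sparse in the dictionary formed by the models. It can then be recovered from few samples. A random batch size exploits this without knowing the sparsity.

For $\Sigma\succ0$ define

$$\omega_g=\Big(1+\frac{g(x)^\top\Sigma^{-1}g(x)}{2n}\Big)^{-1/2},\qquad v_g=\omega_g\Sigma^{-1/2}g(x).$$

For a small $\lambda\in(0,1]$, we seek $(x,\Sigma)$ such that

$$\mathbb E_p[\omega_g\,g(x)]=0,\qquad \Sigma=\lambda^2I+\mathbb E_p[\omega_g^2\,g(x)g(x)^\top].\tag{1}$$

Sparsity is measured by the norm

$$\|d\|_*=\mathbb E_p|\langle d,v_g\rangle|+\lambda\|\Sigma^{-1/2}d\|.$$

Put $\ell=\ln(1000n)$ and $m_0=\lceil C_0\ell\rceil$. Appendix A.4 fixes the absolute constants $C_0,C_1$, the value of $\lambda$, and the law of $(y,s)$ below.

> **Algorithm 2.** Start with uniform $p$. Repeat:
>
> **Candidate:** solve (1).
>
> **Explore:** draw a point $y$ near $x$ and a step $s$. Independently draw $k\in\{0,\dots,\lceil\log_2(20n)\rceil\}$ with $\Pr(k\ge j)=2^{-j}$ on this range. Set $m=2^km_0$. For $i\le2m$, draw $u_i\sim N(0,I)$, write $\Sigma^{1/2}u_i=t_iw_i$ with $t_i>0$ and $\|w_i\|=1$, and measure
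> $$z_i=t_i\,\frac{f(y+sw_i)-f(y)}{s}.$$
>
> **Fit:** let $U$ have rows $u_1,\dots,u_m$ and let $z=(z_1,\dots,z_m)$. Choose $\hat a$ minimizing $\|U\hat a-z\|+\sqrt{n\ell}\,\|\hat a\|_*$.
>
> **Test:** for $i>m$ put $r_i=z_i-\langle\hat a,u_i\rangle$, and let $\hat\sigma^2=\frac1m\sum_{i>m}r_i^2$. Compute
> $$Y_g=\langle\hat a,v_g\rangle+\frac1m\sum_{i>m}r_i\langle u_i,v_g\rangle+2C_1\hat\sigma\sqrt{n\ell/m}.$$
>
> **Learn:** halve $p(g)$ whenever $Y_g<\omega_g\beta/2$, and normalize.

**Theorem 2.** Suppose some member of $\mathcal G$ is $(\rho,\beta)$-uphill outside $S$. Before its first candidate in $S$, Algorithm 2 uses in expectation at most $250\,n\ln|\mathcal G|$ iterations and $O(n\log^2n\,\log|\mathcal G|)$ evaluations. The implied constant is absolute.

An iteration takes $O(\log^2n)$ samples on average. For non-smooth $f$ the step $s$ can be extremely small, so this theorem relies on exact arithmetic. For $f$ with a Lipschitz gradient, a polynomially small step suffices.

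**Corollary 1 (parametric models).** Let $g_\theta$, $\theta\in\Theta\subseteq[-1,1]^P$, be admissible fields with $\sup_x\|g_\theta(x)-g_{\theta'}(x)\|\le L\|\theta-\theta'\|_\infty$ and $L\ge1$. Suppose one of them is $(\rho,\beta)$-uphill at every point that is not $\varepsilon$-optimal. Then

$$O\big(\min\{\rho^{-2},n\log^2n\}\;P\log(2L/\rho)\big)$$

exact evaluations find an $\varepsilon$-optimal point with probability at least $2/3$.

Indeed, $\Theta$ contains a $\rho/(2L)$-net of size at most $\lceil4L/\rho\rceil^P$, and one of its fields is $(\rho/2,\beta)$-uphill. Apply Theorem 1 or 2 and Markov's inequality.

### 4.3 Descent in Place of Fixed Points

Fixed points can be hard to compute. For smooth objectives, the ordinary EGL step can replace them at an additive cost. Here the domain is $\mathbb R^n$, $f$ need not be bounded above, and the fields need only be Borel with $\|g\|\le1$.

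Modify Algorithm 1 as follows. Take $\eta=\rho/8$, a sufficiently small $\sigma$, and no truncation of $u$. In the learning step, use $(g(x)-g_p(x))/2$ in place of $g(x)$. Using the weights from before that update, move to $x-\alpha g_p(x)$ if this lowers $f$.

**Theorem 3.** Let $\nabla f$ be $\kappa$-Lipschitz and let $f(x_0)-\inf f\le\Delta$. Suppose some $g^*$ in the convex hull of $\mathcal G$ satisfies $\langle g^*,\nabla f\rangle\ge\rho\|\nabla f\|$ wherever $\|\nabla f\|>\varepsilon$. With $\alpha=\rho\varepsilon/(2\kappa)$, the modified algorithm visits a point with $\|\nabla f\|\le\varepsilon$ after an expected

$$O\big(\rho^{-2}(\log|\mathcal G|+\kappa\Delta/\varepsilon^2)\big)$$

comparisons.

### 4.4 True Gradients

For comparison, let a *gradient query* return $f(x)$ and an arbitrary Clarke subgradient at $x$.

**Theorem 4.** Under the assumption of Theorem 2, let $f$ also be Lipschitz. Then an expected $O(\min\{\rho^{-1},n\}\log|\mathcal G|)$ gradient queries suffice to produce a candidate in $S$.

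## 5. Worst-Case Evaluation

**Theorem 5.** There are absolute constants $c,M_0>0$ with the following property. Put

$$M=\begin{cases}\min\{n,\lfloor(32\rho)^{-2}\rfloor\}&\text{for value queries},\\ \min\{n,\lfloor(32\rho)^{-1}\rfloor\}&\text{for gradient queries}.\end{cases}$$

Suppose $M\ge M_0$ and $K\ge\ln M$. Then there are $\varepsilon,\beta>0$, a model class on $[-2,2]^n$ with $\ln|\mathcal G|\le K$, and a family of convex Lipschitz objectives such that:

1. For each objective, some member of $\mathcal G$ is $(\rho,\beta)$-uphill at every point that is not $\varepsilon$-optimal.
2. Any randomized algorithm that returns an $\varepsilon$-optimal point of each objective with probability at least $2/3$ needs a budget of at least $cMK/\ln^2M$.

In this construction $\varepsilon$ and $\beta$ are exponentially small in $K$. The upper bounds of Theorems 1, 2 and 4 depend on neither, so the table in Section 1 follows.

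## 6. Conclusions

With exact evaluations, a gradient model does not have to be accurate or conservative. If an admissible model points uphill outside the target, the worst-case budget is governed by its description length and its margin. Far fewer than $n$ samples per candidate suffice, even for discontinuous objectives.

These results concern idealized variants of EGL that keep weights on the whole class. We make no claim about networks trained by stochastic gradient descent. Noisy evaluations, and a finite-precision version of Theorem 2 for discontinuous objectives, are left open.

## Appendix A. Theoretical Analysis

The letter $C$ denotes an absolute constant. Among several fixed points or minimizers we take the lexicographically first, which makes all choices measurable.

We repeatedly use the following *drift bound*. Suppose a nonnegative potential starts at $V_0$ and has conditional expected decrease at least $\gamma$ in every iteration before a stopping time. Summing the decreases shows that the expected number of these iterations is at most $V_0/\gamma$.

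### A.1 Fields versus Potentials

*Proof of Proposition 1.* Take a maximal family of unit vectors $z_1,\dots,z_N\in\mathbb C^{n/2}$ with pairwise $|\langle z_j,z_{j'}\rangle_{\mathbb C}|\le1/2$. The sets $\{z:|\langle z,z_j\rangle_{\mathbb C}|>1/2\}$ cover the unit sphere, and each has normalized measure $(3/4)^{n/2-1}$. Hence $N\ge(4/3)^{n/2-1}$.

The circles $\Gamma_j=\{e^{i\alpha}z_j\}$ are at mutual distance at least 1. With $\zeta_j=\langle x,z_j\rangle_{\mathbb C}$, we have $\operatorname{dist}(x,\Gamma_j)^2=\|x\|^2+1-2|\zeta_j|$. Fix a smooth $\chi$ equal to 1 on $[0,1/32]$ and to 0 on $[1/16,\infty)$. For an integer $q$ and phases $\vartheta_j$, define

$$f_\vartheta(x)=\tfrac12\|x\|^2+\frac2q\sum_j\chi\big(\operatorname{dist}(x,\Gamma_j)^2\big)\sin\big(q(\ln|\zeta_j|-\arg\zeta_j)+\vartheta_j\big).$$

The summands have disjoint supports, on which $3/4\le|\zeta_j|\le\|x\|\le5/4$. They are smooth because $q$ is an integer.

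Along $\dot x=(1+i)x$, both $\ln|\zeta_j|$ and $\arg\zeta_j$ grow at rate 1, so the sine is constant. The sum therefore contributes $O(1/q)$ to $\langle g,\nabla f_\vartheta\rangle$. For a large absolute $q$ we get $\langle g,\nabla f_\vartheta\rangle\ge\|x\|^2/2$, together with $\|\nabla f_\vartheta\|\le C\|x\|$ and $\|\nabla^2f_\vartheta\|\le C$. This proves part 1.

For part 2, draw the phases independently and uniformly. On $\Gamma_j$,

$$\nabla f_\vartheta(x)=x+2\cos(\vartheta_j-q\arg\zeta_j)\,(x-ix).$$

Fix $\varphi$ and let $x_j$ maximize it on $\Gamma_j$. Then $\nabla\varphi(x_j)\perp ix_j$, so at $x_j$

$$\langle\nabla\varphi,\nabla f_\vartheta\rangle=\big(1+2\cos(\vartheta_j-q\arg\zeta_j)\big)\langle\nabla\varphi,x_j\rangle .$$

This is positive with probability at most $2/3$, independently over $j$. A set $\Phi$ that serves every $\vartheta$ must therefore have $|\Phi|\ge(3/2)^N$. ∎

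### A.2 The Dimension-Free Budget

**Lemma 1 (candidates exist).** For every $p$, the field $g_p$ has a zero in $\Omega$, and (1) has a solution with $x\in\Omega$ and $\lambda^2I\preceq\Sigma\preceq2I$.

*Proof.* Put $h=\mathbb E_p[\omega_gg(x)]$. The map

$$(x,\Sigma)\mapsto\big(\Pi_\Omega(x-h),\ \lambda^2I+\mathbb E_p[\omega_g^2g(x)g(x)^\top]\big)$$

is a continuous self-map of $\Omega\times\{\lambda^2I\preceq\Sigma\preceq2I\}$. Brouwer's theorem gives a fixed point. There $-h$ belongs to the normal cone of $\Omega$ at $x$. Admissibility gives $\langle h,-h\rangle\ge0$, so $h=0$. The same argument with $\omega_g=1$ gives a zero of $g_p$. ∎

**Lemma 2 (mean-gradient of a comparison).** If $v$ is $(\rho,\beta)$-uphill at $x$, then the sign $b$ of Algorithm 1 satisfies $\mathbb E[b\langle u,v\rangle]\ge\rho/2$.

*Proof.* Let $\gamma$ be the standard Gaussian measure. By Markov's inequality, $\delta=\Pr(\|u\|>R)\le\rho^2/100$. Let $\mathcal K=\{tw:t>0,\ \|w-v\|<\rho\}$, an open convex cone.

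On $B(0,R)$, the function $\psi(u)=f(x+\sigma u)-f(x-\sigma u)$ is odd and strictly increasing along $\mathcal K$. Its zero set is therefore null, and $A=\{u\in B(0,R):\psi(u)>0\}$ has measure $(1-\delta)/2$.

Put $A'=A\cup(A+\mathcal K)$. Then $A'\cap B(0,R)=A$, so $|\gamma(A')-1/2|\le\delta/2$. Since $A'+\mathcal K\subseteq A'$, the set $A'-tv$ contains the open $t\rho$-neighborhood of $A'$.

Gaussian isoperimetry (Borell, 1975) says that the $r$-neighborhood of a set of measure $\Psi(a)$ has measure at least $\Psi(a+r)$, where $\Psi$ is the normal distribution function. Thus

$$\mathbb E\big[\mathbf 1_{A'}(u)\,e^{t\langle u,v\rangle-t^2\|v\|^2/2}\big]=\gamma(A'-tv)\ge\Psi\big(\Psi^{-1}(\gamma(A'))+t\rho\big).$$

Differentiate at $t=0^+$. Concavity of $\Psi'\circ\Psi^{-1}$ gives $\mathbb E[\mathbf 1_{A'}\langle u,v\rangle]\ge\rho(1-\delta)/\sqrt{2\pi}$. By symmetry and Cauchy–Schwarz,

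$$\mathbb E[b\langle u,v\rangle]=2\,\mathbb E[\mathbf 1_A\langle u,v\rangle]\ge\rho(1-\delta)\sqrt{2/\pi}-2\sqrt\delta\ge\rho/2.\qquad∎$$

**Lemma 3 (one update).** Let $\|h_g\|\le1$ and $\mathbb E_ph_g=0$. Let $p'$ result from the learning step of Algorithm 1 with $h_g$ in place of $g(x)$. For every distribution $q$ on $\mathcal G$,

$$\mathbb E\big[\mathrm{KL}(q\|p)-\mathrm{KL}(q\|p')\big]\ge\eta\langle\mathbb E[bu],\mathbb E_qh_g\rangle-\eta^2 .$$

*Proof.* With $Z_g=\eta b\langle u,h_g\rangle$, we have $p'(g)\propto p(g)e^{Z_g-Z_g^2/2}$. For all real $Z$, $e^{Z-Z^2/2}\le1+Z+Z^2/2$. Since $\mathbb E_pZ_g=0$, the logarithm of the normalizer is at most $\mathbb E_pZ_g^2/2$. The divergence therefore decreases by at least $\mathbb E_qZ_g-\mathbb E_qZ_g^2/2-\mathbb E_pZ_g^2/2$. Finally, $\mathbb EZ_g^2\le\eta^2$. ∎

*Proof of Theorem 1.* Let $g_q$ be uphill. The potential $\mathrm{KL}(q\|p)$ starts at no more than $\ln|\mathcal G|$. While $x\notin S$, Lemmas 2 and 3 give an expected decrease of at least $\eta\rho/2-\eta^2=\rho^2/16$. Apply the drift bound. ∎

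*Proof of Theorem 3.* Write $g^*=g_q$ and suppose $\|\nabla f(x)\|>\varepsilon$. Put $a=\nabla f(x)/\|\nabla f(x)\|$, $t=\langle a,g_p(x)\rangle$ and $c_0=\sqrt{2/\pi}$.

By Taylor's theorem, $b=\operatorname{sign}\langle a,u\rangle$ unless $|\langle a,u\rangle|\le\kappa\sigma\|u\|^2/(2\varepsilon)$. So a small $\sigma$, depending only on $n,\rho,\kappa,\varepsilon$, ensures $\|\mathbb E[bu]-c_0a\|\le\rho/20$. By Lemma 3, the divergence decreases in expectation by at least

$$\eta\big(c_0(\rho-t)/2-\rho/20\big)-\eta^2 .$$

The objective decreases by at least $\alpha\varepsilon(t-\rho/4)$. This follows from smoothness when $t\ge0$, and from the acceptance rule when $t<0$. Consequently

$$V=\mathrm{KL}(q\|p)+\frac{c_0\eta}{2\alpha\varepsilon}\big(f(x)-\inf f\big)$$

has expected decrease at least $\eta\rho(3c_0/8-1/20)-\eta^2\ge\rho^2/70$. Initially $V\le\ln|\mathcal G|+\kappa\Delta/\varepsilon^2$, and each iteration uses two comparisons. ∎

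### A.3 Linear Measurements of a Discontinuous Function

The next lemma shows that, at a random point and a random scale, difference quotients agree with a single linear function.

**Lemma 4 (linearization).** Given $n,\rho,\beta$ and $\delta>0$, there is $L\ge1$ such that for every $\tau>0$ there is an integer $J$ with the following property. Suppose some vector is $(\rho,\beta)$-uphill at $x$. Put $r=\rho\beta/8$. Independently draw $y$ uniformly from $B(x,r)$ and $s$ uniformly from $\{r2^{-j}:1\le j\le J\}$. Then there is $a=a(y,s)$ with $\|a\|\le L$ such that, for each fixed $w$ with $\|w\|\le1$,

$$\Pr\Big(\Big|\frac{f(y+sw)-f(y)}s-\langle a,w\rangle\Big|>\tau\Big)\le\delta .$$

*Proof.* We first replace $f$ by a Lipschitz function. Let $v$ be uphill at $x$, let $B=B(x,2r)$, and define the $\Lambda$-Lipschitz function

$$F(y)=\min\Big\{1,\ \inf_{z\in B}\big(f(z)+\Lambda\|y-z\|\big)\Big\}.$$

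If $y\in B$ and $F(y)\ne f(y)$, then $f(y)-f(z)>\Lambda\|y-z\|$ for some $z\in B$. Put $t=\|y-z\|/\rho\le\beta/2$. We have $z=(y-tv)+tw$ with $\|w-v\|=\rho$, so $f(z)\ge f(y-tv)$. Hence

$$f(y)-f(y-tv)>\Lambda\rho t .$$

On each chord of $B(x,\beta)$ parallel to $v$, the function $f$ is increasing and rises by at most 1. Disjoint intervals satisfying the last inequality thus have total length at most $1/(\Lambda\rho)$. By the Vitali covering lemma, $B\cap\{F\ne f\}$ meets each chord in length at most $5/(\Lambda\rho)$. By Fubini's theorem, we can choose $\Lambda=\Lambda(n,\rho,\beta,\delta)$ so that this set has volume at most $\frac\delta3\operatorname{vol}B(x,r)$. Then $F=f$ at both $y$ and $y+sw$, except with probability $2\delta/3$.

Multiply $F$ by a $1/r$-Lipschitz cutoff that equals 1 on $B$ and vanishes outside $B(x,3r)$. Call the product $F$ again. It is $L$-Lipschitz with $L=\Lambda+1/r$. Let $a=\nabla(F*\gamma_s)(y)$, where $\gamma_s$ is the density of $N(0,s^2I)$. Then $\|a\|\le L$.

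The error $(F(y+sw)-F(y))/s-\langle a,w\rangle$ is obtained from $F$ by the Fourier multiplier

$$\frac{e^{is\langle\xi,w\rangle}-1}{s}-i\langle\xi,w\rangle e^{-s^2\|\xi\|^2/2}.$$

Its modulus is at most $s\|\xi\|^2$ when $s\|\xi\|\le1$, and at most $3/s$ otherwise. The sum of its squared moduli over the dyadic steps is at most $14\|\xi\|^2$. By Plancherel's theorem, the mean squared error over $(y,s)$ is at most $14\cdot3^nL^2/J$. Choose $J$ so that this is at most $\tau^2\delta/3$, and apply Markov's inequality. ∎

If $\nabla f$ is $\kappa$-Lipschitz, one can instead take $y=x$, $a=\nabla f(x)$ and $s=\min\{\beta,\tau/\kappa\}$.

### A.4 An Arbitrarily Small Margin

Fix a solution of (1). It satisfies

$$\mathbb E_pv_g=0,\qquad \mathbb E_pv_gv_g^\top+\lambda^2\Sigma^{-1}=I,\qquad \|v_g\|^2=2n(1-\omega_g^2)\le2n.\tag{2}$$

Taking the trace gives $\mathbb E_p\omega_g\ge\mathbb E_p\omega_g^2\ge1/2$. Also $\omega_g\ge\lambda/2$, because $\Sigma\succeq\lambda^2I$.

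**Lemma 5 (sparse recovery).** For all $d$, we have $\|d\|\le\sqrt{2n}\,\|d\|_*$. Moreover, with probability at least $0.9$, an $m\times n$ standard Gaussian matrix $U$ satisfies

$$\sqrt m\,\|d\|\le\|Ud\|+C\sqrt{n\ell}\,\|d\|_*\quad\text{for all }d.\tag{3}$$

*Proof.* By (2) and $\|\lambda\Sigma^{-1/2}\|\le1$,

$$|\langle d,u\rangle|\le\mathbb E_p\big[|\langle d,v_g\rangle|\,|\langle v_g,u\rangle|\big]+\lambda\|\Sigma^{-1/2}d\|\,\|u\|.$$

Taking $u=d/\|d\|$ proves the first claim.

Now split $|\langle v_g,u\rangle|$ at $t_0=2\sqrt{n\ell}$. Cauchy–Schwarz and $\mathbb E_p\langle d,v_g\rangle^2\le\|d\|^2$ give

$$\sup_{\|d\|_*\le1}|\langle d,u\rangle|\le t_0+\|u\|+\sqrt{2n}\,\Big(\mathbb E_p\big(|\langle v_g,u\rangle|-t_0\big)_+^2\Big)^{1/2}.$$

For standard Gaussian $u$,

$$\mathbb E\big(|\langle v_g,u\rangle|-t_0\big)_+^2\le\int_0^\infty2t\,e^{-(t_0+t)^2/(4n)}dt\le4ne^{-\ell}\le1 .$$

So the supremum has expectation at most $5\sqrt{n\ell}$.

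The matrix deviation inequality (Liaw et al., 2017) states that, for every bounded $Q\subset\mathbb R^n$,

$$\mathbb E\sup_{d\in Q}\big|\|Ud\|-\sqrt m\|d\|\big|\le C\,\mathbb E\sup_{d\in Q}|\langle d,u\rangle|.$$

Apply it to the unit ball of $\|\cdot\|_*$ and use Markov's inequality. ∎

*Proof of Theorem 2.* Let $g^*\in\mathcal G$ be uphill. Condition on the past and suppose $x\notin S$.

**Parameters.** Let $\bar m$ be the largest possible value of $m$. Apply Lemma 4 with $\delta=e^{-\ell}/(4\bar m+2)$ to obtain $L$, and set $\lambda=\beta/L$. Put $\tau_0=c\lambda\beta/\sqrt n$ for a small absolute constant $c$. With $a$ from Lemma 4, write

$$\tilde a=\Sigma^{1/2}a,\qquad X_g=\langle\tilde a,v_g\rangle=\omega_g\langle a,g(x)\rangle .$$

Let $\mathcal L$ be the event that

$$|z_i-\langle\tilde a,u_i\rangle|\,(1+\|u_i\|)\le\tau_0\ \text{ for all }i\le2m,\qquad\text{and}\qquad\langle a,g^*(x)\rangle\ge0.9\beta .$$

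Except with probability $e^{-\ell}/2$, all $\|u_i\|$ lie below a bound depending only on $n$. Apply Lemma 4 to the directions $w_i$, which are independent of $(y,s)$. Apply it also to $g^*(x)$, whose difference quotient is at least $\beta$. For $\tau$ small enough in terms of $n,\lambda,\beta$, a union bound gives $\Pr(\mathcal L^c)\le e^{-\ell}$. This choice fixes $J$, and with it the law of $(y,s)$.

**The test is an upper confidence bound.** Put $d=\tilde a-\hat a$. Given $y,s,k$ and the first $m$ samples, $d$ is fixed and the remaining $u_i$ are independent Gaussians. Let $\mathcal B_g$ be the event that

$$\Big|\frac1m\sum_{i>m}\langle d,u_i\rangle\langle u_i,v_g\rangle-\langle d,v_g\rangle\Big|\le C_1\|d\|\sqrt{\frac{n\ell}m}
\quad\text{and}\quad
\frac{\|d\|^2}4\le\frac1m\sum_{i>m}\langle d,u_i\rangle^2\le4\|d\|^2 .$$

Products of Gaussians are sub-exponential, $\|v_g\|\le\sqrt{2n}$, and $m\ge C_0\ell$. Bernstein's inequality therefore gives $\mathcal B_g$ conditional probability at least $1-e^{-\ell}$, for an absolute $C_1$ and every sufficiently large $C_0$.

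On $\mathcal L\cap\mathcal B_g$ we have $\|d\|/2-\tau_0\le\hat\sigma\le2\|d\|+\tau_0$. Hence

$$X_g-C\sqrt n\,\tau_0\le Y_g\le X_g+5C_1\|d\|\sqrt{n\ell/m}+C\sqrt n\,\tau_0.\tag{4}$$

**The bound is tight.** Put $\mu=\mathbb E_p|X_g|+\beta$. Since $\lambda\|a\|\le\beta$, we have $\|\tilde a\|_*\le\mu$. On $\mathcal L$, optimality of $\hat a$ and the triangle inequality give

$$\|Ud\|+\sqrt{n\ell}\,\|d\|_*\le2\big(\|U\tilde a-z\|+\sqrt{n\ell}\,\|\tilde a\|_*\big)\le2\big(\sqrt m\,\tau_0+\sqrt{n\ell}\,\mu\big).$$

If (3) also holds, then $\|d\|\le C(\tau_0+\mu\sqrt{n\ell/m})$. Substituting in (4) gives $Y_g\le X_g+C\mu n\ell/m+C\sqrt n\,\tau_0$. Take $C_0$ at least this $C$. Take $c$ so small that each term $C\sqrt n\,\tau_0$ above is at most $\lambda\beta/20\le\omega_g\beta/10$. Then, on $\mathcal L\cap\mathcal B_g$ and (3),

$$Y_g\le X_g+n\mu2^{-k}+\omega_g\beta/10.\tag{5}$$

**The uphill model is rarely halved.** On $\mathcal L\cap\mathcal B_{g^*}$, inequality (4) gives $Y_{g^*}\ge0.8\,\omega_{g^*}\beta$. So $g^*$ is halved with probability at most $2e^{-\ell}$.

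**Enough weight is halved.** Define the deficit $D_g=(\omega_g\beta/4-X_g)_+$. Like $\mu$, it depends only on $(y,s)$. Since $\mathbb E_pX_g=0$ and $\mathbb E_p\omega_g\ge1/2$,

$$\mathbb E_pD_g\ge\max\{\tfrac12\mathbb E_p|X_g|,\ \beta/8\}\ge\mu/10 .$$

It follows that $\mathbb E_p[D_g\mathbf 1\{D_g\ge\mu/20\}]\ge\mu/20$. Lemma 5 and (2) give $|X_g|\le2n\mu$, so $D_g\le3n\mu$.

Condition on $(y,s)$ and take $g$ with $D_g\ge\mu/20$. Then $n\mu/D_g\in[1/3,20n]$, and

$$\Pr\big(2^k\ge n\mu/D_g\big)\ge\frac{D_g}{3n\mu}.$$

Given $k$ as well, (3) and $\mathcal B_g$ both hold with probability at least $0.8$. If these three events and $\mathcal L$ occur, then (5) gives $Y_g\le0.35\,\omega_g\beta$, so $g$ is halved.

Let $W$ be the total weight of the halved models. Average over $g$ and $(y,s)$, and subtract $\Pr(\mathcal L^c)$, to obtain

$$\mathbb EW\ge\frac{0.8}{60n}-e^{-\ell}=\frac1{75n}-\frac1{1000n}.$$

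**Conclusion.** The normalizer is $1-W/2$. The potential $\ln(1/p(g^*))$ therefore has expected decrease at least

$$\tfrac12\mathbb EW-2e^{-\ell}\ln2\ge\frac1{250n}.$$

The drift bound gives the number of iterations. The batch size is independent of the past and has mean $O(m_0\log n)=O(\log^2n)$, which gives the number of evaluations. ∎

*Proof of Theorem 4.* Let $x\notin S$. At every point of differentiability near $x$, Definition 1 gives $\langle\nabla f,w\rangle\ge\beta$ whenever $\|w-g^*(x)\|\le\rho$. This passes to every Clarke subgradient at $x$. The returned subgradient is therefore nonzero, and its normalization $a$ satisfies $\langle a,g^*(x)\rangle\ge\rho$.

For the first bound, query a zero of $g_p$ and multiply each $p(g)$ by $1+\langle a,g(x)\rangle$. The total weight stays 1, and $p(g^*)$ grows by a factor of at least $1+\rho$. This can happen at most $\ln|\mathcal G|/\ln(1+\rho)$ times.

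For the second bound, run Algorithm 2 with the exact measurements $z_i=\langle a,\Sigma^{1/2}u_i\rangle$, with $L=1$, and with $\rho$ in place of $\beta$. The event $\mathcal L$ then always holds, and each iteration takes one query. ∎

### A.5 Lower Bounds

We hide one index in a convex block, and then nest independent blocks.

A *block* with index $i$ and constants $\gamma\le1/4$ and $\Lambda$ is a convex function $H$ on $\mathbb R^M$ such that:

- $H$ is 1-Lipschitz in $\ell_1$, and its subgradients have Euclidean norm at most $\Lambda$;
- $H(e_i)\in[-1,0]$, and $H(y)-H(e_i)\ge\gamma\|y-e_i\|_1$ for all $y$.

A point $y$ *names* $j$ if $\|y-e_j\|_1<1/2$. It names at most one index.

**Lemma 6 (one block).** For each query type there is a random block such that any algorithm names its index within $N$ queries with probability at most $1/4$. For value queries, $\gamma=1/4$, $\Lambda=\sqrt M$ and $N=\lfloor M/(800\ln(20M))\rfloor$. For gradient queries, $\gamma=1/(4M)$, $\Lambda=1$ and $N=\lfloor M/4\rfloor$.

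*Proof.* Draw $i$ uniformly. We may fix the algorithm's coins.

*Values.* Let $w=\frac12\mathbf 1-e_i+\sigma\zeta$, where $\zeta\sim N(0,I)$ and $\sigma^{-2}=32\ln(20M)$. Condition on $\|\sigma\zeta\|_\infty\le1/4$, and set

$$H(y)=\sum_j\big(w_j\,\Pi_{[0,1]}(y_j)+\operatorname{dist}(y_j,[0,1])\big).$$

The $j$-th summand has successive slopes $-1,w_j,1$. Here $w_i\in[-3/4,-1/4]$ and $w_j\in[1/4,3/4]$ for $j\ne i$. So $H$ is a block, and a query is a linear measurement of $w$.

Dropping the conditioning changes probabilities by at most $Me^{-1/(32\sigma^2)}=1/20$. Let $P_i$ be the resulting law of the transcript. Let $P_0$ be its law when $w=\frac12\mathbf 1+\sigma\zeta$. Orthonormalize the adaptive measurement vectors to $q_1,\dots,q_N$, using zero for a redundant one. The chain rule gives

$$\frac1M\sum_i\mathrm{KL}(P_0\|P_i)=\frac1{2\sigma^2M}\,\mathbb E_0\sum_{t}\|q_t\|^2\le\frac N{2\sigma^2M}\le\frac1{50}.$$

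By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$. The index is therefore named with probability at most $N/M+1/10+1/20\le1/4$.

*Gradients.* Set

$$H(y)=\frac12\max_{j\ne i}|y_j|+\frac1{2M}\Big|1-\sum_jy_j\Big|.$$

This is a block, because $\|y-e_i\|_1\le2\sum_{j\ne i}|y_j|+|1-\sum_jy_j|\le4MH(y)$. The oracle returns the subgradient given by the smallest maximizing index, with a fixed convention for signs at zero.

Let $j(y)$ be the smallest maximizer of $|y_j|$ over all $j$. The point $y$ can name only $j(y)$, and the answer is the same for every $i\ne j(y)$. So $N$ queries name $i$ with probability at most $N/M$. ∎

*Proof of Theorem 5.* The choice of $M$ gives $2\rho\le\gamma/(4\Lambda)$ and $2\rho\sqrt M\le1/2$. Put $D=\lfloor K/\ln M\rfloor$ and $\tau=\gamma^2/100$. Draw independent blocks $H_1,\dots,H_D$ with indices $i_1,\dots,i_D$. Define $F_{D+1}(y)=\|y\|_1$ and

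$$F_k(y)=\max\Big\{H_k(y),\ \ H_k(e_{i_k})+\frac\gamma4+\frac{\gamma\tau}4F_{k+1}\Big(\frac{y-e_{i_k}}\tau\Big)\Big\}.$$

For gradient queries, ties go to the first branch. Let $y^*_{D+1}=0$ and $y_k^*=e_{i_k}+\tau y_{k+1}^*$. By induction, $F_k$ is convex and 1-Lipschitz in $\ell_1$, with $F_k\ge-1$, $F_k(0)\le1$ and $\|y_k^*\|_1\le2$.

Write $d=\|y-e_{i_k}\|_1$. The second branch exceeds $H_k(e_{i_k})$ by an amount between $\frac\gamma4(1-\tau)$ and $\frac\gamma4(1+\tau+d)$. The first branch exceeds it by an amount between $\gamma d$ and $d$. Hence:

- (a) if $d\ge1/2$, only the first branch is active;
- (b) if the first branch is active, then $d\ge\gamma/5$.

**The radial field is uphill.** For $y\ne y_k^*$, put $v=(y-y_k^*)/\|y-y_k^*\|$. We claim that

$$\langle\xi,w\rangle\ge(\gamma/4)^{D+2-k}\qquad\text{for all }\xi\in\partial F_k(y)\text{ and }\|w-v\|\le2\rho.\tag{6}$$

For $k=D+1$, the left side is at least $1-2\rho\sqrt M\ge1/2$. Now let $k\le D$. If the first branch is active, then (b) gives $2\tau\le\gamma d/10$. For $\xi\in\partial H_k(y)$, convexity yields

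$$\langle\xi,y-y_k^*\rangle\ge H_k(y)-H_k(y_k^*)\ge\gamma d-2\tau\ge\tfrac\gamma2(d+2\tau)\ge\tfrac\gamma2\|y-y_k^*\|.$$

Thus $\langle\xi,w\rangle\ge\gamma/2-2\rho\Lambda\ge\gamma/4$. Subgradients of the second branch are $\gamma/4$ times subgradients of $F_{k+1}$, at a point with the same $v$. Taking convex combinations proves (6).

Let $f(x)=(F_1(y)+1)/(3M+2)$, where $y$ consists of the first $M$ coordinates of $x$. It takes values in $[0,1]$ on $[-3,3]^n$. Let $\mathcal G$ consist of the fields

$$\frac{y-y^*}{\max\{\|y-y^*\|,r\}},$$

padded with zeros, where $y^*$ ranges over the $M^D$ possible values of $y_1^*$. These fields are admissible on $[-2,2]^n$, and $\ln|\mathcal G|\le K$.

Put $y^{(1)}=y$ and $y^{(k+1)}=(y^{(k)}-e_{i_k})/\tau$. A point *passes level $k$* if $y^{(j)}$ names $i_j$ for all $j\le k$. Every $y$ with $\|y-y_1^*\|_1\le\tau^D$ passes level $D$. By (6),

$$F_1(y)-F_1(y_1^*)\ge(\gamma/4)^{D+1}\|y-y_1^*\|.$$

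We can therefore choose $\varepsilon$, depending only on $M$ and $D$, so that every $\varepsilon$-optimal point passes level $D$. Next choose $r$ so that $\|y-y_1^*\|\le r$ implies $\varepsilon$-optimality. Finally, take

$$\beta=\min\Big\{\frac{r\rho}2,\ \frac{(\gamma/4)^{D+1}}{3M+2}\Big\}.$$

If $x$ is not $\varepsilon$-optimal, then $v$ changes by at most $\rho$ on $B(x,\beta)$. Integrating (6) along segments proves part 1.

**Each level is expensive.** Count the output as one additional query. Let $T_k$ be the index of the first query that passes level $k$, with $T_0=1$.

Condition on the algorithm's coins and on $H_1,\dots,H_{k-1}$. By (a), these determine the run up to the choice of query $T_{k-1}$. Again by (a), the answer to any query that does not pass level $k$ can be computed from one query to $H_k$ at $y^{(k)}$. Lemma 6 therefore gives

$$\Pr\big(T_{k-1}<\infty\text{ and }T_k-T_{k-1}<N\big)\le1/4 .$$

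Call such a level *short*. The expected number of short levels is at most $D/4$. A successful run with budget below $ND/2$ has more than $D/2$ short levels. By Markov's inequality, this has probability at most $1/2$.

Success probability $2/3$ thus requires a budget of at least $ND/2$. For $M\ge M_0$ and $K\ge\ln M$, this is at least $cMK/\ln^2M$. ∎
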